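# What the Tilt Buys: Sharp Rates for Anytime-Feasible Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential QCQP method for bilevel optimization keeps the lower-level gradient below a tolerance by adding a quadratic tilt to a control barrier constraint. We determine what is lost when this tilt is weakened or removed. With a suitable line search, the untilted method stays feasible and still finds a $\delta$-KKT point. Its worst-case iteration count is $\exp(\Theta(\delta^{-2}))$ with the usual linear barrier and $\Theta(\delta^{-3})$ with the best barrier. For a tilt of order $q\ge2$, the counts are $\Theta(\delta^{-q})$ and $\Theta(\delta^{-\min\{q,3\}})$. The lower bounds hold for arbitrary step sizes. Near a nondegenerate solution, we find a sharp threshold: once the barrier gain reaches twice the smallest reduced Hessian eigenvalue, untilted steps along a convex boundary are safe exactly when they satisfy a weighted Robbins–Monro condition.

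## I. Introduction

In this paper, we study the limits of anytime-feasible methods for the bilevel problem

$$\min_{x\in\mathbb R^n,\,y\in\mathbb R^m} f(x,y)\quad\text{s.t.}\quad y\in\arg\min_{y'} g(x,y').\tag{BLO}$$

Write $z=(x,y)$ and $h(z)=\|\nabla_yg(z)\|^2$, and fix $\varepsilon>0$. The methods in question solve the relaxation

$$\min_z f(z)\quad\text{s.t.}\quad s(z):=\varepsilon^2-h(z)\ge0\tag{1}$$

while keeping the *slack* $s$ nonnegative at every iterate. They update $z^{k+1}=z^k+t_kd^k$, where $d^k$ solves, at $z=z^k$,

$$\min_d\ \tfrac12\|d+\nabla f(z)\|^2\quad\text{s.t.}\quad \nabla h(z)^\top d+w\|d\|^q\le b.\tag{P}$$

Here $b\ge0$ is the barrier term, and $w\|d\|^q$, with $w\ge0$ and $q\ge2$, is the *tilt*.

Sharifi, Yazdandoost Hamedani and Fazlyab [1] take $b=\alpha s(z)$, $q=2$ and $w>0$. They introduce the tilt because, on the boundary, the untilted direction can be tangent and admit no feasible step. However, their line search never lets an interior iterate reach the boundary. We therefore ask: **can good step sizes, or a better barrier, do the work of the tilt?**

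### A. Related Work

For $w=0$ and $b=\alpha s$, problem (P) defines the safe gradient flow of Allibhoy and Cortés [2], which was applied to (1) in [3]. Euler steps along closely related untilted directions are analyzed in [4], where infeasible iterates are allowed.

A second line of work obtains feasible iterates by modifying the direction. The quadratic tilt gives an $O(1/k)$ ergodic rate for $\|d^k\|^2$ [1]. The approach has since been extended to several constraints [5] and to uncertain gradients [6]. The same term appears in the robust safe gradient flow [7] and, earlier, in the moving balls method [8]. Feasible SQP methods use tilts of order above two together with a correction step [9].

Among negative results, jamming of feasible direction methods is classical [10], and fraction-to-the-boundary rules are known to stall [11]. The closest work is that of Taylor, Ong, Cortés and Ames [12]. They show by example that one particular trigger law for a barrier controller has no minimum time between updates, and they restore such a time by adding a margin. To our knowledge, no earlier result gives matching bounds over all step sizes and barriers, or characterizes the safe step sequences.

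### B. Contributions

We call a feasible point *$\delta$-KKT* if

$$R(z):=\inf_{\lambda\ge0}\big\{\|\nabla f(z)+\lambda\nabla h(z)\|+\lambda s(z)\big\}\le\delta.$$

First, we determine the worst-case number of feasible steps needed to reach such a point (Table I). One backtracking algorithm, which needs no problem constants, attains every entry. The upper bound in the first row is essentially that of [1]. The other rows show that no tilt of higher order achieves it.

| Tilt | Linear barrier $b=\alpha s$ | Best choice of $b\ge0$ |
|---|---|---|
| $w>0,\ q=2$ | $\Theta(\delta^{-2})$ | $\Theta(\delta^{-2})$ |
| $w>0,\ q>2$ | $\Theta(\delta^{-q})$ | $\Theta(\delta^{-\min\{q,3\}})$ |
| $w=0$ | $\exp(\Theta(\delta^{-2}))$ | $\Theta(\delta^{-3})$ |

*Table I. Iterations needed with the best step sizes, for fixed $\varepsilon$ (Theorems 1 and 2).*

Second, we study the untilted method near a solution whose smallest reduced Hessian eigenvalue is $\sigma$. For $\alpha<2\sigma$, it converges linearly. For $\alpha\ge2\sigma$, if the boundary is convex along the corresponding eigenvector, a nonsummable step sequence is safe if and only if

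$$\sum_{k}t_k^2\,e^{(\alpha-2\sigma)T_k}<\infty,\qquad T_k:=\sum_{j<k}t_j.\tag{2}$$

This yields the optimal convergence exponent $\sigma/(\alpha-2\sigma)$ above the threshold (Theorems 3 and 4).

## II. Main Results

Let $s(z^0)>0$, $s_k=s(z^k)$, and $\Omega=\{z:s(z)\ge0,\ f(z)\le f(z^0)\}$.

**Assumption 1 (Boundedness).** On $\Omega$, $\|\nabla f\|\le G$ and $f\ge f(z^0)-D$.

**Assumption 2 (Smoothness).** $\nabla f$ and $\nabla h$ are $L$-Lipschitz on every closed ball of radius $G$ centered in $\Omega$.

**Assumption 3 (Regularity).** $\|\nabla h\|\ge\mu>0$ at all points of $\Omega$ with $s\le\varepsilon^2/2$.

**Remark 1.** These assumptions hold if $\Omega$ is compact, $f,h\in C^2$, and $\nabla h\ne0$ wherever $h\neq0$. The last condition is the regularity assumption of [1]. We avoid the coercivity of $h$ assumed there, since it leaves $\nabla_yg(x,\cdot)$ without a zero for large $\|x\|$.

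Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on $\varepsilon$, $s_0$, the constants above and the parameters of the method, but not on $\delta$ or $k$.

### A. Caveat of a Fixed-Fraction Safeguard

The line search of [1] backtracks until the Armijo condition holds and $s(z+td)\ge(1-\gamma)s(z)$, for a fixed $\gamma\in(0,1)$. Without the tilt, this rule fails from an open set of interior points.

**Proposition 1.** *Let $w=0$ and $b=\alpha s$, and let $f,h\in C^2$ with $h$ convex. Suppose that $s(\bar z)=0$, that $\nabla f(\bar z)^\top\nabla h(\bar z)<0$, and that the solution $\bar d$ of (P) at $\bar z$ satisfies $\bar d^\top\nabla^2h(\bar z)\bar d>0$. From every strictly feasible point close enough to $\bar z$, this line search produces iterates converging to a non-KKT point.*

*Proof.* See the Appendix. ∎

The rule spends a fixed fraction of the slack however short the step is. We will instead tie the permitted loss to the step size.

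### B. Properties of the Search Direction

**Lemma 1.** *If $b>0$ or $\nabla h(z)\neq0$, the solution of (P) has a multiplier $\lambda\ge0$, which vanishes if the constraint is inactive, and*

$$\nabla f+\lambda\nabla h=-(1+\lambda wq\|d\|^{q-2})\,d,\qquad -\nabla f^\top d\ge\|d\|^2+\lambda b.\tag{3}$$

*If $z\in\Omega$ and $b=\alpha s(z)^p$ with $\alpha>0$ and $p\geq1$, then $\|d\|\le G$, $\lambda\le C$, and $R(z)\le C\|d\|+\lambda s(z)$.*

*Proof.* See the Appendix. ∎

### C. Step Size Selection

Given $\alpha_{\rm ls}\in(0,1)$ and $\eta>0$, we accept a step $t$ when

$$f(z+td)\le f(z)+\alpha_{\rm ls}\,t\,\nabla f(z)^\top d,\tag{4}$$

$$s(z+td)\ge\frac{s(z)}{1+(1+\eta)\,t\,b/s(z)}.\tag{5}$$

Condition (5) lets the slack decay slightly faster than (P) prescribes. The same idea underlies the trigger law in [12], and the correspondence $\gamma\approx\alpha t$ is noted in [1].

> **Algorithm 1.** Input: $z^0$ with $s_0>0$; $w\ge0$; $q\ge2$; $\alpha,\eta>0$; $p\in\{1,3\}$; $\alpha_{\rm ls},\beta\in(0,1)$; $t_{\max}\in(0,1]$.
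>
> For $k=0,1,\dots$:
> 1. Compute $d^k$ from (P) with $b_k=\alpha s_k^p$.
> 2. Let $t_k$ be the first of $t_{\max},\beta t_{\max},\beta^2t_{\max},\dots$ satisfying (4) and (5).
> 3. Set $z^{k+1}=z^k+t_kd^k$.

### D. Convergence Analysis

**Lemma 2.** *The iterates of Algorithm 1 stay in $\Omega$, are strictly feasible, and satisfy*

$$t_k\ge c\min\Big\{1,\frac{b_k+w\|d^k\|^q}{\|d^k\|^2}\Big\}.$$

*Proof.* Let $z\in\Omega$ with $s=s(z)>0$. Since $t\|d\|\le G$, Assumption 2 applies along every trial step. By (3), condition (4) holds for $t\le2(1-\alpha_{\rm ls})/L$. Also,

$$s(z+td)\ge s-tb+tw\|d\|^q-\tfrac L2t^2\|d\|^2.$$

Since $1/(1+a)\le1-a+a^2$ for $a\ge0$, condition (5) holds whenever

$$t\Big(\tfrac L2\|d\|^2+(1+\eta)^2\,b^2/s\Big)\le\eta b+w\|d\|^q.$$

The ratio $b/s$ is bounded and backtracking loses at most a factor $\beta$, which gives the bound on the step. By (4) and (5), the next iterate lies in $\Omega$ and has positive slack. ∎

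**Theorem 1 (Upper Bounds).** *Under Assumptions 1–3, for $\delta\in(0,1]$, Algorithm 1 reaches a $\delta$-KKT point within*

1. *$C\delta^{-q}$ iterations if $w>0$ and $p=1$;*
2. *$\exp(C\delta^{-2})$ iterations if $w=0$ and $p=1$;*
3. *$C\delta^{-3}$ iterations if $w\ge0$ and $p=3$.*

*Proof.* Suppose $R(z^k)>\delta$ for all $k<N$. By (3), (4) and Lemma 2,

$$f(z^k)-f(z^{k+1})\ge\alpha_{\rm ls}t_k\big(\|d^k\|^2+\lambda_kb_k\big)\ge c\min\big\{\|d^k\|^2+\lambda_kb_k,\ b_k+w\|d^k\|^q\big\}.\tag{6}$$

These decreases sum to at most $D$. Let $\mathcal I$ be the set of $k<N$ with $\lambda_ks_k\ge\delta/2$, and let $\mathcal J$ contain the other indices below $N$.

For $k\in\mathcal I$, the bound on $\lambda_k$ gives $s_k\ge c\delta$. Thus $b_k$ and $\lambda_kb_k$ are both at least $c\delta^p$, and $|\mathcal I|\le C\delta^{-p}$.

For $k\in\mathcal J$, Lemma 1 gives $\|d^k\|\ge c\delta$. If $w>0$, the decrease in (6) is then at least $c\delta^q$, which proves the first claim.

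For the other claims, we bound the slack from below. The first inequality in (6) gives $\sum_{k\in\mathcal J}t_k\le C\delta^{-2}$. Given $k<N$, let $j\le k$ be the last index in $\mathcal I\cup\{0\}$. Then $s_j\ge c\delta$ and $\sum_{i=j}^{k-1}t_i\le C\delta^{-2}$.

- If $p=1$, then (5) gives $s_{i+1}\ge s_ie^{-(1+\eta)\alpha t_i}$, so $s_k\ge c\delta e^{-C\delta^{-2}}$.
- If $p=3$, then (5) gives $s_{i+1}^{-2}\le s_i^{-2}\big(1+(1+\eta)\alpha s_i^2t_i\big)^2\le s_i^{-2}+Ct_i$, so $s_k\ge c\delta$.

Each $k\in\mathcal J$ decreases $f$ by at least $c\min\{\delta^2,\alpha s_k^p\}$, and both claims follow. ∎

The tilt is therefore not needed to find approximate KKT points. The next theorem shows that the slower rates cannot be blamed on the line search. It allows unbounded steps, chosen with full knowledge of the problem, and it does not require descent. Write $\ell(x)=f(x,y^\star(x))$ for the implicit objective, where $y^\star(x)$ is the lower-level minimizer.

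**Theorem 2 (Lower Bounds).** *Fix $\varepsilon,\alpha>0$, $w\ge0$ and $q\ge2$. Let $n=1$, $m=2$ and $g=\frac\varepsilon2\|y\|^2$. For every small $\delta>0$, there are a smooth $f$ and a point $z^0$ with $s_0=\frac34\varepsilon^2$, satisfying Assumptions 1–3 with constants independent of $\delta$, for which the following holds.*

*Let $z^{k+1}=z^k+t_kd^k$, where $t_k\ge0$ is arbitrary and $d^k$ solves (P) with an arbitrary $b_k\ge0$. If $z^0,\dots,z^N$ are feasible and $\min\{R(z^N),|\ell'(x^N)|\}\le\delta$, then*

$$N\ge\frac{c}{\delta^3+w\delta^q}.$$

*If, in addition, $b_k=\alpha s_k$ for all $k$, then*

$$N\ge\frac{c}{e^{-c/\delta^2}+w\delta^q}.$$

*Proof.* See the Appendix. ∎

In the hard instance, the feasible set is a cylinder and the directions wind along a helix of length $\Theta(1/\delta)$ near its boundary. A straight step of length $a$ uses about $a^2$ of slack. Covering the helix in $N$ steps therefore costs $\Omega(\delta^{-2}/N)$ of slack, and only the tilt can replenish it. Theorems 1 and 2 together give Table I.

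### E. A Sharp Threshold Near a Solution

Near a solution the directions shrink, and so does the slack lost to curvature. Whether they shrink fast enough depends on $\alpha$. In this subsection, $w=0$ and $b=\alpha s$.

**Assumption 4 (Nondegeneracy).** The functions $f$ and $h$ are $C^3$ near a point $z^\star$ with $s(z^\star)=0$ and $\nabla h(z^\star)\neq0$. For some $\lambda^\star>0$, $\nabla f(z^\star)+\lambda^\star\nabla h(z^\star)=0$. The form $\nabla^2(f+\lambda^\star h)(z^\star)$ is positive definite on $\nabla h(z^\star)^\perp$, and its smallest eigenvalue $\sigma$ on that subspace is simple.

Let $v$ be a unit eigenvector for $\sigma$, let $\sigma_{\max}$ be the largest eigenvalue on the same subspace, and set

$$\kappa=v^\top\nabla^2h(z^\star)v,\qquad \bar t=\frac1{2\max\{\alpha,\sigma_{\max}\}}.$$

Thus $\kappa>0$ means that the boundary is convex along $v$. We consider steps $t_k\in(0,\bar t\,]$ and initial points $z^0=z^\star+\rho u$, where $\rho>0$ and $\nabla h(z^\star)^\top u<0$. A run is *safe* if all of its iterates are feasible.

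**Theorem 3 (Safe Step Sizes).** *Under Assumption 4, for almost every such $u$ there are $\rho^\circ,t^\circ>0$, independent of the steps, with the following properties.*

1. *If $\alpha<2\sigma$, every run with $\rho\le\rho^\circ$ and all $t_k\le t^\circ$ is safe.*
2. *If $\alpha\ge2\sigma$ and $\kappa<0$, every run with $\rho\le\rho^\circ$ is safe.*
3. *Let $\alpha\ge2\sigma$, $\kappa>0$ and $\sum_kt_k=\infty$. If (2) holds, the run is safe for all sufficiently small $\rho$. If (2) fails, it is unsafe for every $\rho\le\rho^\circ$.*

At $\alpha=2\sigma$, the third part gives the Robbins–Monro conditions $\sum t_k=\infty$ and $\sum t_k^2<\infty$, although the method involves no noise.

**Theorem 4 (Local Rates).** *Let Assumptions 1–4 hold.*

1. *Run Algorithm 1 with $w=0$, $p=1$ and $t_{\max}\le\bar t$ from a strictly feasible point near $z^\star$. If $\alpha<2\sigma$ and $\eta$ is small enough, it converges linearly to $z^\star$. If $\alpha\ge2\sigma$, then*
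$$\|z^k-z^\star\|=O\big(k^{-\sigma/((1+\eta)\alpha-2\sigma)}\big).$$
2. *Let $\kappa>0$, and take $u$ and $\rho\le\rho^\circ$ as in Theorem 3. Every safe run satisfies*
$$\|z^k-z^\star\|\ge e^{-o(\sqrt k)}\ \text{ if }\alpha=2\sigma,\qquad k^{\sigma/(\alpha-2\sigma)}\|z^k-z^\star\|\to\infty\ \text{ if }\alpha>2\sigma.$$

*Proof.* See the Appendix for both theorems. ∎

As $\eta\to0$, the exponent of Algorithm 1 approaches the optimal one, and its acceptance tests do not use $\sigma$.

## III. Example

We illustrate the threshold on a problem that can be solved by hand. Let $n=m=1$, $\nu>0$, and

$$f(x,y)=\nu y,\qquad g(x,y)=\tfrac12(y-x^2)^2.$$

The lower level is strongly convex, and $\ell(x)=\nu x^2$. Problem (1) has the solution $z^\star=(0,-\varepsilon)$, with

$$\lambda^\star=\frac{\nu}{2\varepsilon},\qquad v=(1,0),\qquad \kappa=4\varepsilon,\qquad\sigma=2\nu.$$

The threshold is therefore $\alpha=2\ell''(0)$, for every $\varepsilon$. Take $\alpha=0.1$, the value used in the experiments of [1]. In the setting of Theorems 3 and 4:

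- For $\nu>1/40$, small constant steps are safe and converge linearly.
- For $\nu=1/40$, nonsummable steps are safe exactly when they are square summable.
- For $\nu=1/100$, the steps $t_k=a/(k+k_0)$ are safe exactly when $a<50/3$, and no safe run converges as fast as $k^{-1/3}$.

Rescaling the upper-level objective thus moves the untilted method from linear to slow polynomial convergence. With the quadratic tilt, Lemma 2 keeps the steps bounded below in all three cases.

## IV. Conclusion

Step sizes alone can replace the tilt for the purpose of finding approximate KKT points, at an exponential worst-case cost. A cubic barrier lowers the cost to $\Theta(\delta^{-3})$, and no barrier does better. Within the family (P), only the quadratic tilt attains $\Theta(\delta^{-2})$. Locally, the tilt can be dropped when $\alpha<2\sigma$. Our lower bounds concern straight steps along solutions of (P), so they do not cover correction or restoration steps. The case $\kappa=0$ and the optimal untilted rate with several constraints are left open.

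## V. Appendix

### A. Derivations and Proofs

**Proof of Lemma 1.** Problem (P) is convex and satisfies Slater's condition, so a multiplier exists. Stationarity is the identity in (3). Taking its inner product with $d$ and using complementarity gives

$$-\nabla f^\top d=\|d\|^2+\lambda b+\lambda(q-1)w\|d\|^q.$$

This proves the inequality in (3), and hence $\|d\|\le\|\nabla f\|$.

Suppose that $\hat d$ satisfies the constraint with margin $m_0>0$. Since $d$ minimizes the Lagrangian, $\lambda m_0\le\frac12\|\hat d+\nabla f\|^2$. If $s\ge\varepsilon^2/2$, take $\hat d=0$, which has margin $b\ge c$. Otherwise take $\hat d=-r_0\nabla h/\|\nabla h\|$, where $r_0\in(0,1]$ is a constant with $wr_0\le\mu/2$. Its margin is at least $r_0\mu/2$. In both cases $\lambda\le C$, and (3) gives the bound on $R$. ∎

**Proof of Proposition 1.** On a small neighborhood of $\bar z$, the direction $d$ is continuous and nonzero, and $\nabla h^\top d=\alpha s$. This neighborhood contains no KKT point, since $d=0$ at such points.

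Consider the remainder $\int_0^t(t-\tau)\,d^\top\nabla^2h(z+\tau d)d\,{\rm d}\tau$. The Hessian term is nonnegative and bounded, and it is at least $c$ for small $\tau$. Hence, for feasible $z$ in the neighborhood and $t\le t_{\max}$,

$$(1-\alpha t)s-Ct^2\le s(z+td)\le s-ct^2.$$

The upper estimate forces $t_k\le C\sqrt{s_k}$. By the lower estimate and (3), every $t\le c\sqrt{s_k}$ passes both tests, so $t_k\ge c\sqrt{s_k}$. It follows that $s_{k+1}\le(1-c)s_k$. These constants do not depend on $z^0$, and the total path length is at most $C\sqrt{s_0}$. For $z^0$ near $\bar z$, the iterates therefore remain in the neighborhood and converge there. ∎

**Proof of Theorem 2.** Dividing the constraint of (P) by $\varepsilon^2$ reduces the claim to $\varepsilon=1$ with a rescaled $w$, and leaves $R$ unchanged. It suffices to prove the bounds for the stopping tolerance $\delta/3$. We extend the run by zero steps, so that all iterates are feasible.

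*Step 1: the instance.* Write $y=r(\cos\theta,\sin\theta)$, so that $h=r^2$ and $s=1-r^2$. Start at $x=0$, $\theta=0$, $r=\frac12$. Set

$$X=\frac1{200(1+w)\delta},\qquad\zeta=w\delta^{q-1},\qquad B=2\delta+\zeta(X+1).$$

For small $\delta$, we have $\zeta\le B\le1/100$. Choose three smooth functions:

- $S$ is $2\pi$-periodic, with $S(\psi)=\psi$ on $[-1,1]$.
- $\chi$ has compact support in $(0,\infty)$ and equals $1$ near $[\frac12,1]$.
- $\Phi$ vanishes on $(-\infty,0]$ and is constant on $[X+3,\infty)$. It satisfies $0\le\Phi'\le1$ and $|\Phi''|\le2/\delta$, with $\Phi'=1$ on $[\delta,X+2]$.

The first two do not depend on $\delta$. Define

$$\varphi=x+2\delta-\chi(r)\Big(\frac{r^2}{1+r^2}S(x-\theta)+1-r^2\Big),\qquad f=-r^2-\delta\,\Phi(\varphi).$$

The first two derivatives of $\varphi$ are uniformly bounded, as are $\delta\Phi$ and $\delta\Phi''$. Thus Assumptions 1–3 hold with constants independent of $\delta$. Also $\ell(x)=-\delta\Phi(x+2\delta)$, so $|\ell'|=\delta$ on $[0,X+1]$.

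*Step 2: the direction.* Put $\psi=x-\theta$ and $\omega=\delta\Phi'(\varphi)\in[0,\delta]$. Let $W$ be the region where $\frac12\le r\le1$ and $|\psi|\le1$ for some choice of the angle. On $W$, in the orthonormal frame $(e_x,e_\theta,e_r)$,

$$-\nabla f=\Big(\frac{\omega}{1+r^2},\ \frac{\omega r}{1+r^2},\ F\Big),\qquad\nabla h=(0,0,2r),$$

where $F=2r+2r\omega\big(1-\psi/(1+r^2)^2\big)\in[2r,3]$.

No multiplier changes the first two components of $\nabla f+\lambda\nabla h$. If $\lambda\le\frac12$, its third component has size at least $\frac12$, and otherwise $\lambda s\ge s/2$. Therefore

$$R\ge\tfrac12\max\{\omega,s\}\quad\text{on }W.\tag{7}$$

By (3), the solution of (P) satisfies $d_x\ge0$, $d_\theta=rd_x$, $\|(d_x,d_\theta)\|\le\delta$, and

$$\|d\|^2\le\delta d_x+Fd_r.\tag{8}$$

If $d_r<0$, then $\lambda>0$, so the constraint is active. In that case (8) gives $\|d\|^2\le\delta d_x$ and $\|d\|\le\delta$, whence $-2rd_r\le w\|d\|^q\le\zeta d_x$. The inequality $-2rd_r\le\zeta d_x$ also holds, trivially, when $d_r\ge0$.

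For a step from $z^k\in W$, put $a_k=t_kd^k_x=x^{k+1}-x^k$ and $\nu_k=t_kd^k_r$. Then $\|y^{k+1}-y^k\|^2=\nu_k^2+r_k^2a_k^2$, and

$$s_{k+1}+\nu_k^2+r_k^2a_k^2=s_k-2r_k\nu_k\le s_k+\zeta a_k.\tag{9}$$

*Step 3: the iterates follow the helix $\theta=x$.* While $x=\theta=0$ and $s\ge2\delta$, we have $\omega=0$. The iterates then move only outward along the initial ray, with $R\ge\delta$ and $|\ell'|=\delta$. Hence there is a first index $k_0\le N$ with $s_{k_0}<2\delta$, and $x=\theta=0$ there.

Let $k_1\le\infty$ be the first index with $x^{k_1}>X$, and put $E_k=\sum_{j=k_0}^{k-1}(\nu_j^2+r_j^2a_j^2)$. We claim that for $k_0\le k\le k_1$,

$$0\le x^k\le X+1,\qquad s_k+E_k\le2\delta+\zeta x^k\le B,\qquad|\psi_k|\le\min\{x^k,3E_k\}.\tag{10}$$

This holds at $k_0$. Suppose it holds at some $k<k_1$. Then $z^k\in W$ and $r_k^2\ge0.99$. Feasibility and (9) give $0.99a_k^2\le0.01(1+a_k)$, so $a_k<1$. With (9), this proves the first two assertions at $k+1$. In particular, $|\nu_k|\le0.1$ and $a_k\le0.11$.

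The angle increases by $\arctan\big(r_ka_k/(r_k+\nu_k)\big)$. Using $|\arctan a-a|\le a^3/3$ for $a\geq0$, we obtain

$$|\psi_{k+1}-\psi_k|\le2a_k|\nu_k|+a_k^2\le\min\big\{a_k,\ 3(\nu_k^2+r_k^2a_k^2)\big\}.$$

This completes the induction.

*Step 4: counting steps.* By (10), $2\delta-s_k\le\varphi(z^k)\le X+2$ for $k_0\le k\le k_1$. So either $s_k\ge\delta$ or $\omega=\delta$, and (7) gives $R(z^k)\ge\delta/2$. Since also $|\ell'(x^k)|=\delta$, we must have $k_1<N$. By Cauchy–Schwarz,

$$X^2\le N\sum_{k=k_0}^{k_1-1}a_k^2\le2NB.$$

As $B\le C(\delta+w\delta^{q-2})$, this is the first bound.

*Step 5: the linear barrier.* If $w>0$ and $q\le3$, the first bound implies the second. So assume that $w=0$ or $q>3$. Then $B\le3\delta$ for small $\delta$.

For $k_0\le k<k_1$, we have $-\nabla f^\top\nabla h\ge1>\alpha s_k$. The constraint is therefore active, and $2rd_r=\alpha s-w\|d\|^q$. In particular $d_r\le\alpha s$. Step 2 then gives $\|d\|\le C\delta$, and (8) gives $\|d\|^2\le\delta d_x+3\alpha s$. For small $\delta$, it follows that

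$$w\|d\|^q\le C\zeta d_x+\tfrac12\alpha s.$$

Substituting into the identity in (9), and using $t_k\ge a_k/\delta$, we get

$$s_{k+1}\le(1-\tfrac12\alpha t_k)s_k+C\zeta a_k\le e^{-\alpha a_k/(2\delta)}s_k+C\zeta a_k.$$

Hence $s_k\le2\delta e^{-\alpha x^k/(2\delta)}+C\zeta x^k$.

Let $k_2$ be the first index with $x^{k_2}\ge X/2$. Then $x^{k_1}-x^{k_2}\ge X/2-1\ge X/4$. Summing (9) over $k_2\le k<k_1$ and applying Cauchy–Schwarz again,

$$(X/4)^2\le2N\big(2\delta e^{-\alpha X/(4\delta)}+C\zeta X\big).\tag{11}$$

This is the second bound. ∎

### B. Proofs of the Local Results

In this subsection, constants may depend on $f$, $h$, $\alpha$ and $u$. In Lemma 3 and the proof of Theorem 3, they do not depend on $\rho$ or on the steps.

Near $z^\star$, the constraint of (P) is active, and

$$d(z)=-\nabla f-\lambda(z)\nabla h,\qquad\lambda(z)=-\frac{\nabla h^\top\nabla f+\alpha s}{\|\nabla h\|^2}.$$

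We use this $C^2$ formula on both sides of the boundary. With $\xi=z-z^\star$, it gives $d=-M\xi+O(\|\xi\|^2)$, where $M=\nabla^2(f+\lambda^\star h)+\nabla h\nabla\lambda^\top$ is evaluated at $z^\star$.

Differentiating $\nabla h^\top d=\alpha s$ gives $\nabla h(z^\star)^\top M=\alpha\nabla h(z^\star)^\top$. Hence $M$ preserves $\nabla h(z^\star)^\perp$ and acts there as the reduced Hessian. Its remaining eigenvalue is $\alpha$ (compare the stability analysis in [2]). If $\alpha>\sigma$, then $\sigma$ is a simple eigenvalue of $M$, and we let $\tilde v$ be its left eigenvector with $\tilde v^\top v=1$. Put

$$\pi_k=\prod_{j<k}(1-\sigma t_j),\qquad P_k=\prod_{j<k}(1-\alpha t_j).$$

Because the steps are bounded, $\sum_{j\ge k}t_je^{-aT_j}\le C_ae^{-aT_k}$ for each $a>0$. We use this repeatedly.

**Lemma 3.** *Let $0<\tau<\min\{\alpha,\sigma\}$. If $\|\xi_0\|$ is small enough, then $\|\xi_k\|\le C\|\xi_0\|e^{-\tau T_k}$. If $\alpha>\sigma$, there is also a constant $\tau'\in(0,\sigma)$ such that*

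$$\tilde v^\top\xi_k=\pi_k\big(\tilde v^\top\xi_0+O(\|\xi_0\|^2)\big),\qquad\xi_k=\pi_k\big(Av+O(\|\xi_0\|e^{-\tau'T_k})\big),$$

*where $A=\tilde v^\top\xi_0+O(\|\xi_0\|^2)$ does not depend on $k$.*

*Proof.* Take $\tau<\tau_1<\min\{\alpha,\sigma\}$. The spectral radius of $I-\bar tM$ is below $1-\tau_1\bar t$, so some induced norm satisfies $\|I-\bar tM\|_*\le1-\tau_1\bar t$. By convexity, $\|I-tM\|_*\le1-\tau_1t$ on $[0,\bar t\,]$. The remainder in each step is $O(t_k\|\xi_k\|^2)$. Thus $\|\xi_{k+1}\|_*\le(1-\tau t_k)\|\xi_k\|_*$ near the origin, which proves the first claim.

Now let $\alpha>\sigma$, and use the first claim with $\tau=0.9\sigma$. Since $\sigma t_j\le\frac12$, we have $\pi_k\ge e^{-1.4\sigma T_k}$. So $\hat\xi_k=\xi_k/\pi_k$ satisfies

$$\hat\xi_{k+1}=\frac{I-t_kM}{1-\sigma t_k}\hat\xi_k+O\big(t_k\|\xi_0\|^2e^{-0.4\sigma T_k}\big).$$

The linear map preserves $\tilde v^\top\hat\xi_k$. This scalar therefore converges to a limit $A$, with error $O(\|\xi_0\|^2e^{-0.4\sigma T_k})$.

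On the invariant subspace $\tilde v^\perp$, all eigenvalues of $M$ exceed some $\sigma'>\sigma$. The norm argument above shows that the linear map contracts there by the factor $1-(\sigma'-\sigma)t_k$. Summing the errors bounds this component by $C\|\xi_0\|e^{-\tau'T_k}$, for any positive $\tau'<\min\{\sigma'-\sigma,0.4\sigma\}$. ∎

**Proof of Theorem 3.** Taylor's theorem gives $s_{k+1}=(1-\alpha t_k)s_k-t_k^2Q_k$. Here $Q_k=\frac12(d^k)^\top\nabla^2h(\tilde z^k)d^k$, for some $\tilde z^k$ between $z^k$ and $z^{k+1}$. Therefore

$$\frac{s_k}{P_k}=s_0-\sum_{j<k}\frac{t_j^2Q_j}{P_{j+1}}.\tag{12}$$

For small $\rho$, we have $s_0\ge c\rho$ and $|Q_k|\le C\|\xi_k\|^2$. Also $P_k/2\le P_{k+1}\le P_k$.

*Part 1.* Choose $\tau<\min\{\alpha,\sigma\}$ and $\alpha_1$ with $\alpha<\alpha_1<2\tau$. Choose $t^\circ\le\bar t$ so that $1-\alpha t\ge e^{-\alpha_1t}$ on $[0,t^\circ]$. By Lemma 3, the sum in (12) is at most

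$$C\rho^2\sum_jt_je^{-(2\tau-\alpha_1)T_j}\le C\rho^2,$$

which is below $s_0$ for small $\rho$.

For the other parts, $\alpha\ge2\sigma$, and we exclude the hyperplane $\tilde v^\top u=0$. For small $\rho$, Lemma 3 gives $|A|\ge c\rho$ and

$$c\rho\pi_k\le\|\xi_k\|\le C\rho\pi_k,\qquad Q_k=\tfrac12\pi_k^2\big(\kappa\sigma^2A^2+O(\rho^2e^{-\tau'T_k})\big).\tag{13}$$

Since $\kappa\ne0$, there is a constant $T^\circ$ such that, whenever $T_k\ge T^\circ$, $Q_k$ has the sign of $\kappa$ and $|Q_k|\ge c\rho^2\pi_k^2$. The terms of (12) with $T_j<T^\circ$ contribute $O(\rho^2)$ in total.

*Part 2.* If $\kappa<0$, all later terms are negative. Hence $s_k/P_k\ge c\rho-C\rho^2>0$.

*Part 3.* Let $\kappa>0$ and $\Lambda=\sum_kt_k^2\pi_k^2/P_k$. If $\Lambda<\infty$, the sum in (12) is at most $C\Lambda\rho^2$, so the run is safe for small $\rho$. If $\Lambda=\infty$, then, because $T_k\to\infty$, the sum tends to $+\infty$ and some $s_k$ is negative.

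It remains to show that $\Lambda<\infty$ is equivalent to (2). For $t\le\bar t$, we have $2\sigma t\le\alpha t\le\frac12$, and so

$$e^{(\alpha-2\sigma)t}\le\frac{1-2\sigma t}{1-\alpha t}\le\frac{(1-\sigma t)^2}{1-\alpha t}\le e^{(\alpha-2\sigma)t+\alpha^2t^2}.$$

The lower estimate shows that $\Lambda<\infty$ implies (2). Conversely, (2) implies $\sum t_k^2<\infty$, and the upper estimate then gives $\Lambda<\infty$. ∎

**Proof of Theorem 4.** *Part 1.* Put $\alpha'=(1+\eta)\alpha$. Condition (5) gives $s_k\ge s_0e^{-\alpha'T_k}$. Lemma 3 gives $\|d^k\|\le C\|\xi_k\|\le Ce^{-\tau T_k}$ for any $\tau<\min\{\alpha,\sigma\}$. When $\alpha>\sigma$, we may take $\tau=\sigma$, since $\pi_k\le e^{-\sigma T_k}$. By Lemma 2,

$$t_k\ge c\min\{1,e^{(2\tau-\alpha')T_k}\}.$$

If $\alpha<2\sigma$ and $\eta$ is small, we can choose $2\tau\ge\alpha'$. Then $T_k\ge ck$, and convergence is linear.

If $\alpha\ge2\sigma$, take $\tau=\sigma$. The quantity $e^{(\alpha'-2\sigma)T_k}$ then increases by at least a constant at each step, so it is at least $ck$. The stated rate follows from $\|\xi_k\|\le Ce^{-\sigma T_k}$.

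*Part 2.* If $\sum t_k<\infty$, then $\pi_k$ is bounded away from zero, and (13) gives both claims. Otherwise, Theorem 3 shows that (2) holds. In particular $\sum t_k^2<\infty$, so $\|\xi_k\|\ge ce^{-\sigma T_k}$ for a constant depending on the run.

Put $a=(\alpha-2\sigma)/2$. By (2), the sequence $t_je^{aT_j}$ is square summable. Applying Cauchy–Schwarz to its tails shows that its partial sums are $o(\sqrt k)$. Therefore

$$\int_0^{T_k}e^{aT}\,{\rm d}T\le e^{a\bar t}\sum_{j<k}t_je^{aT_j}=o(\sqrt k).$$

For $a=0$, this says that $T_k=o(\sqrt k)$. For $a>0$, it says that $e^{(\alpha-2\sigma)T_k}=o(k)$. Both claims follow. ∎

## VI. Extended Appendix

**Remark 2 (Small tolerances).** The exponential lower bound persists when $\varepsilon$ and the target accuracy shrink together. For $w=0$ we have $\zeta=0$, so Steps 2–5 in the proof of Theorem 2 place no upper limit on $X$.

Let $\varepsilon\le1$, and let $\delta/\varepsilon$ be at most a small constant depending on $\alpha$. Build the instance with $\delta/\varepsilon$ in place of $\delta$ and with $X=1/(\delta\varepsilon)$. Then replace $f$ by $\varepsilon^2f(\cdot/\varepsilon)$ and $z^0$ by $\varepsilon z^0$, keeping $g=\frac12\|y\|^2$. This dilation preserves the iteration with $b=\alpha s$, and $L$, $G$ and $D$ remain absolute constants. By (11), every feasible run needs at least $e^{\alpha/(4\delta^2)}$ steps to reach $|\ell'(x)|<\delta$.
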